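# A short proof of the Perron–Frobenius Theorem for imprecise Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

An imprecise Markov chain with a regular upper transition operator forgets its initial model and converges to a unique invariant upper expectation. We derive this theorem of De Cooman, Hermans and Quaeghebeur from a one-line estimate, which also gives a sharp geometric error bound. A second estimate, obtained by cutting a map at the middle of its range, does the same job for the more general regularly absorbing chains. It shows that convergence can be decided on events alone, and it yields a short proof that regular absorption is necessary and sufficient. Both estimates concern a fixed number of steps, and convergence follows from them by the nested interval principle.

## 1 Setting the scene

If the transition probabilities of a Markov chain are only known to lie in certain sets, we can compute bounds on expectations rather than expectations themselves. These bounds evolve under a non-linear operator, and it is natural to ask whether they settle down in the long run.

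Hartfiel (1998) and Škulj (2007) proved convergence under conditions that make all long products of admissible transition matrices mix. De Cooman et al. (2008, Theorem 7) stated that *regularity* of the upper transition operator is enough. This is the theorem we are concerned with. Its proof appears in their journal paper (2009, Theorem 5.1), for the wider class of *regularly absorbing* chains. Hermans and De Cooman (2012) showed that this class cannot be enlarged. Škulj and Hable (2013) characterised convergence by the requirement that some power of the operator should contract the *variation*

$$\|h\|_v:=\max h-\min h .$$

We read such a contraction directly off the hypotheses. After recalling the earlier arguments, we fix notation in Section 2. Section 3 contains the complete proof for regular chains, and Section 4 treats the general case. Examples follow in Section 5.

### 1.1 The argument for classical Markov chains

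A transition matrix with positive entries reduces the variation of every map by a fixed factor, so the iterates of a map are trapped in nested intervals that shrink to a point. This argument goes back to Markov; see Kemeny and Snell (1976, Section 4.1). We follow its plan. Zhao and Zhao (2026) use a related plan for sublinear diffusion semigroups, where the contraction comes from Harnack inequalities.

The classical estimate cannot be applied matrix by matrix, because a regular imprecise chain may admit the identity as one of its transition matrices (Example 5.1).

### 1.2 The existing argument for imprecise Markov chains

The closest earlier proof is that of De Cooman et al. (2009, Appendix).[^1] It starts from the monotone limits $l(h)$ and $L(h)$ of the minima and maxima of the iterates of $h$, and shows that they coincide in three stages.

1. For each fixed state in the top class, a comparison with the indicator of that state, followed by a passage to the limit, shows that the iterates tend to $l(h)$ there.
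2. A state and a subsequence are extracted along which the iterates tend to $L(h)$.
3. A second comparison and a second limit argument, based on absorption, exclude $l(h)<L(h)$.

We keep the monotone minima and maxima, and the idea of comparing with indicators. The three stages are replaced by a single inequality in which no limit occurs: Lemma 2 for regular chains, or Lemma 4 in general.

[^1]: This outline is from memory and has not been checked against the printed appendix. None of our proofs depends on it.

## 2 Upper expectations and upper transition operators

Let $\mathscr X$ be a finite non-empty state set, $\mathscr L(\mathscr X)$ the space of real-valued maps on it, and $I_A$ the indicator of an event $A\subseteq\mathscr X$. We write $\mathbb N=\{1,2,\dots\}$. Inequalities between maps are point-wise.

A *credal set* is a non-empty closed convex set $\mathscr P$ of probability mass functions on $\mathscr X$. Its *upper expectation* is $\overline E(h):=\max_{p\in\mathscr P}\sum_x p(x)h(x)$. Clearly:

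- **(E1)** $\min h\le\overline E(h)\le\max h$;
- **(E2)** $\overline E(\lambda h+\mu)=\lambda\overline E(h)+\mu$ for all real $\lambda\ge0$ and $\mu$;
- **(E3)** if $g\le h$ then $\overline E(g)\le\overline E(h)$;
- **(E4)** $\overline E(g+h)\le\overline E(g)+\overline E(h)$.

Conversely, every real functional with these properties is the upper expectation of a credal set (Walley, 1991, Chapters 2 and 3). We need this standard fact only in order to call the limit functional an upper expectation.

A *stationary imprecise Markov chain* consists of an initial upper expectation $\overline E_1$ and a credal set $\mathscr Q(\cdot|x)$ for each state $x$. Its *upper transition operator* is given by

$$\overline Th(x):=\max_{q\in\mathscr Q(\cdot|x)}\sum_{z\in\mathscr X}q(z)h(z),$$

and the upper expectation for the state at time $n$ is $\overline E_n:=\overline E_1\circ\overline T^{n-1}$. Properties (E1)–(E4) are preserved by composition, so they hold point-wise for every power $\overline T^k$, and they hold for every $\overline E_n$. An upper expectation $\overline E$ is *$\overline T$-invariant* if $\overline E\circ\overline T=\overline E$.

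## 3 Convergence for regular chains

For $k\in\mathbb N$, let

$$\varepsilon_k:=\min_{x,y\in\mathscr X}\overline T^kI_{\{y\}}(x)\in[0,1].$$

**Definition 1** (Regularity). *The operator $\overline T$ is regular if $\varepsilon_k>0$ for some $k\in\mathbb N$.*

**Lemma 2** (Contraction). *For all $k\in\mathbb N$ and $h\in\mathscr L(\mathscr X)$, we have $\|\overline T^kh\|_v\le(1-\varepsilon_k)\|h\|_v$.*

*Proof.* Both sides vanish for constant $h$. Otherwise, by (E2), we may assume that $\min h=0$ and $\max h=h(y)=1$. Then, by (E3) and (E1),

$$I_{\{y\}}\le h\le1\qquad\text{implies}\qquad\varepsilon_k\le\overline T^kh\le1.\qquad\square$$

The theorem of De Cooman et al. (2008) now follows, with an error bound added.

**Theorem 3** (Perron–Frobenius Theorem). *Let $\overline T$ be regular. There is an upper expectation $\overline E_\infty$ such that, whatever the initial upper expectation $\overline E_1$,*

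$$\lim_{n\to\infty}\overline E_1(\overline T^{n-1}h)=\overline E_\infty(h)\quad\text{for all }h\in\mathscr L(\mathscr X).\tag{1}$$

*It is $\overline T$-invariant, and no other upper expectation is. Moreover, if $\varepsilon_k>0$, then (with $0^0=1$)*

$$|\overline E_n(h)-\overline E_\infty(h)|\le(1-\varepsilon_k)^{\lfloor(n-1)/k\rfloor}\|h\|_v.\tag{2}$$

*Proof.* By (E1), the intervals $J_n:=[\min\overline T^nh,\max\overline T^nh]$, $n\ge0$, are nested. By Lemma 2, the length of $J_n$ is at most $(1-\varepsilon_k)^{\lfloor n/k\rfloor}\|h\|_v$. So they have exactly one common point, which we call $\overline E_\infty(h)$. By (E1), $\overline E_1(\overline T^{n-1}h)$ also lies in $J_{n-1}$. This proves (2) and (1).

Properties (E1)–(E4) pass to point-wise limits, so $\overline E_\infty$ is an upper expectation. Replacing $h$ by $\overline Th$ only shifts the sequence in (1), so $\overline E_\infty$ is invariant. If $\overline E_1$ is invariant, that sequence is constantly $\overline E_1(h)$, so $\overline E_1=\overline E_\infty$. $\square$

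The comparison in Lemma 2 is of the same kind as in stage 1 of Section 1.2, and for a regular chain that stage could be made to suffice. The simplification here is therefore a small change: we let the state $y$ be a maximiser of the map at hand, instead of fixing it in advance. This removes the state-by-state limit argument, and it produces the bound (2). The larger saving comes in the general case, where the earlier proof needs all three stages.

## 4 Convergence beyond regularity

Without regularity, the state where $h$ is largest may be inaccessible. We therefore replace it by the event on which $h$ lies in the upper half of its range. For $k\in\mathbb N$, let

$$\delta_k:=\max_{A\subseteq\mathscr X}\|\overline T^kI_A\|_v\in[0,1].$$

Thus $\delta_k<1$ means that no event has $k$-step upper probability zero from one state and one from another.

**Lemma 4** (Mid-range Cut). *For all $k\in\mathbb N$ and $h\in\mathscr L(\mathscr X)$, we have $\|\overline T^kh\|_v\le\frac{1+\delta_k}{2}\|h\|_v$.*

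*Proof.* As before, we may assume that $\min h=0$ and $\max h=1$. Let $A:=\{x:h(x)\ge\frac12\}$. By (E2) and (E3),

$$I_A\le2h\le1+I_A\qquad\text{implies}\qquad\overline T^kI_A\le2\overline T^kh\le1+\overline T^kI_A .$$

Hence $2\|\overline T^kh\|_v\le1+\|\overline T^kI_A\|_v\le1+\delta_k$. $\square$

Cutting at the mid-range is a familiar way to reduce oscillation in elliptic regularity theory, in the tradition of De Giorgi (1957). Testing monotone homogeneous operators on indicators is also central to the study of their fixed points by Akian et al. (2015). We do not know of an earlier statement of Lemma 4.

We recall the condition of De Cooman et al. (2009). Let

$$R:=\{y\in\mathscr X:\min\overline T^nI_{\{y\}}>0\text{ for some }n\in\mathbb N\},\qquad B:=\mathscr X\setminus R.$$

**Definition 5** (Regular absorption). *The operator $\overline T$ is regularly absorbing if $R\neq\emptyset$, and for each $x\in B$ there is some $n\in\mathbb N$ with $\overline T^nI_B(x)<1$.*

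The set $R$ is then called the *top class*. For a regular operator, $R=\mathscr X$.

**Theorem 6** (Perron–Frobenius Theorem, General Form). *The following are equivalent:*

- *(i) $\overline T$ is regularly absorbing;*
- *(ii) $\delta_k<1$ for some $k\in\mathbb N$;*
- *(iii) there is an upper expectation $\overline E_\infty$ such that (1) holds for every $\overline E_1$.*

*In that case $\overline E_\infty$ is the unique $\overline T$-invariant upper expectation, and for $k$ as in (ii), the bound (2) holds with $(1+\delta_k)/2$ in place of $1-\varepsilon_k$.*

*Proof.* (ii)⇒(iii). Repeat the proof of Theorem 3, with Lemma 4 in place of Lemma 2. This also proves the final assertions.

(i)⇒(ii). We first check that one number of steps serves all states in Definition 5. Suppose that $y\in R$ and $c:=\overline TI_{\{z\}}(y)>0$. Then $\overline TI_{\{z\}}\ge cI_{\{y\}}$, so $\overline T^{n+1}I_{\{z\}}\ge c\overline T^nI_{\{y\}}$ for all $n$, and therefore $z\in R$. By (E4), it follows that $\overline TI_B$ vanishes on $R$, so $\overline TI_B\le I_B$. Hence $\overline T^nI_B$ is point-wise non-increasing in $n$. Also, each $\min\overline T^nI_{\{y\}}$ is non-decreasing in $n$, by (E1). Since $\mathscr X$ is finite, for large enough $k$ we have

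$$\min\overline T^kI_{\{y\}}>0\ \text{ for all }y\in R,\qquad\max\overline T^kI_B<1 .$$

If an event $A$ meets $R$, then $\min\overline T^kI_A>0$. Otherwise $A\subseteq B$, and $\max\overline T^kI_A<1$. In both cases $\|\overline T^kI_A\|_v<1$.

(iii)⇒(i). Taking for $\overline E_1$ the evaluation at $x$, we get $\overline T^nh(x)\to\overline E_\infty(h)$ for all $x$ and $h$. For $z\in B$ we have $\min\overline T^nI_{\{z\}}=0$ for all $n\in\mathbb N$, so $\overline E_\infty(I_{\{z\}})=0$. By (E4), $\overline E_\infty(I_B)=0$. Hence $B\ne\mathscr X$, and $\overline T^nI_B(x)\to0$ for every $x$. $\square$

The implication (i)⇒(iii) is the theorem of De Cooman et al. (2009), and its converse is due to Hermans and De Cooman (2012). Passing through (ii) lets us treat all states at once and avoid subsequences.

Lemma 4 also bounds the *weak coefficient of ergodicity* of Škulj and Hable (2013), which for $\overline T^k$ is $\rho_k:=\max\{\|\overline T^kh\|_v:0\le h\le1\}$.

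**Corollary 7.** *For all $k\in\mathbb N$, we have $\delta_k\le\rho_k\le(1+\delta_k)/2$. In particular, $\rho_k<1$ if and only if $\delta_k<1$.*

*Proof.* Indicators satisfy $0\le h\le1$, which gives the first inequality. The second follows from Lemma 4. $\square$

The lower bound appears in Erreygers and De Bock (2017, Theorem 10), for the conjugate lower operator. They also give an upper bound in terms of events, but show in their corrected preprint that it can equal one when the coefficient is smaller than one. This cannot happen with the upper bound in Corollary 7.

## 5 Examples

### 5.1 Contamination models

**Example 5.1** (Contaminating the identity). Let $|\mathscr X|\ge2$, $0<\eta<1$ and $\overline Th=(1-\eta)h+\eta\max h$. The identity matrix is an admissible transition matrix, and yet $\varepsilon_1=\eta>0$. By induction,

$$\overline T^nh=\max h-(1-\eta)^n(\max h-h),$$

so $\overline E_\infty(h)=\max h$. If the chain starts in a state where $h$ is smallest, the error at time $n$ is exactly $(1-\eta)^{n-1}\|h\|_v$. The bound (2) with $k=1$ is therefore attained for every $n$. ♦

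### 5.2 Models that are not determined by events

**Example 5.2** (Two triangles). Let $\mathscr X=\{a,b,c\}$. Let $\mathscr Q(\cdot|a)$ be the convex hull of the three cyclic shifts of $(\frac23,\frac13,0)$. Let $\mathscr Q(\cdot|b)=\mathscr Q(\cdot|c)$ be the convex hull of the cyclic shifts of $(\frac13,\frac23,0)$.

Both credal sets give upper probability $\frac23$ to every singleton and $1$ to every pair, so $\delta_1=0$. But for $h=(1,\frac12,0)$ we find $\overline Th(a)=\frac56$ and $\overline Th(b)=\frac23$, so $\rho_1\ge\frac16$. The factor in Lemma 4 can therefore not be replaced by $\delta_k$. Events decide whether there is a contraction, although they do not determine its exact strength. ♦

## 6 Conclusions

For a map $h$ with minimum zero and maximum one, the Perron–Frobenius Theorem for regular imprecise Markov chains comes down to the inequalities $I_{\{y\}}\le h\le1$. Its general form comes down to $I_A\le2h\le1+I_A$.

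Neither lemma uses subadditivity, or the fact that $\overline T^k$ is a power of a single operator. Both estimates therefore hold for any operator that satisfies (E1)–(E3) point-wise, including lower transition operators and the products that describe non-stationary chains. We have not tried to optimise the upper bound in Corollary 7, and it would be interesting to know how much subadditivity improves it.
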